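\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\title{The Price of Not Knowing the Noise in Inequality-Constrained
Optimization:\\ A Sharp Trade-Off and an Interior-Point Algorithm That
Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth inequality-constrained optimization over a known compact convex set is
studied when function values have errors up to $\eps_0$, first derivatives have
errors up to $\eps_1$, and the solver is told neither number. The problems
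satisfy a uniform constraint qualification of Mangasarian--Fromovitz type, and
their smoothness and regularity constants are known. For $p\in[1,2]$ and
$r\in[\frac12,1]$, it is proved that feasibility and complementarity
$O(\eps_0+\eps_1^p)$, together with stationarity $O(\eps_1+\eps_0^r)$, can be
guaranteed with polynomially many evaluations if and only if $pr\le1$. An
interior-point algorithm attains every such pair with $O(\eps_1^{-2})$
evaluations, and its barrier schedule selects the pair. The converse rests on an
evaluation lower bound that is exponential in the dimension. It holds for
randomized algorithms, both for nonconvex problems with three constraints and
for convex problems with many constraints. In contrast, the best pair
$(p,r)=(2,1)$ is achieved if $\eps_0$ is known or if exponentially many
evaluations are allowed.
\end{abstract}

\section{Introduction}

Many classical methods of nonlinear optimization now have versions that tolerate
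bounded errors in function and derivative values. They include quasi-Newton
methods \cite{BBN}, sequential linear and quadratic programming methods
\cite{HKM,OB,OBN}, and interior-point methods \cite{CDW,DW}; see \cite{BCS} for
a survey of the unconstrained case. Their common device is to relax an
acceptance test by an amount computed from a known bound on the noise. Curtis,
Dezfulian, and W\"achter \cite{CDW}, whose work is our starting point, analyze
such a method for one barrier subproblem of a problem with noisy inequality
constraints. They leave the control of the barrier parameter to a heuristic,
which again uses known noise bounds.

These bounds are rarely supplied with a problem, and there are at least two of
them: a bound $\eps_0$ for values and a bound $\eps_1$ for derivatives. Their
relative size depends on the source of the errors. Rounding errors typically
give $\eps_0\approx\eps_1$. Forward differences give $\eps_0\approx\eps_1^2$,
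which is the relation used in the experiments of \cite{CDW}. In either case one
would like a solver to return a point that is accurate to the level of the
noise, meaning feasible and complementary to within $O(\eps_0)$ and stationary
to within $O(\eps_1)$.

Can a solver do this without being told the noise? Without constraints it can:
it suffices to run the gradient method with a fixed step size and keep the
iterate with the smallest observed gradient. With constraints, one might try to
estimate the noise \cite{MW}, or to try many guesses and keep the best result.
We show that no procedure of this or any other kind succeeds with polynomially
many evaluations, and we determine the exponents that can be achieved instead.

\subsection{Contributions}

We consider smooth problems over a known compact convex set that satisfy a
uniform constraint qualification with known constants
(Assumption~\ref{ass}). Cost is measured in evaluations only. For
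$(p,r)\in[1,2]\times[\frac12,1]$, we ask for the guarantee
\begin{equation}\label{eq.goal}
 \text{feasibility and complementarity}=O(\eps_0+\eps_1^p),\qquad
 \text{stationarity}=O(\eps_1+\eps_0^r).
\end{equation}
In the range $\eps_1^2\le\eps_0\le\eps_1$ between the two regimes above, the
pair $(2,1)$ is noise-level accuracy, and larger exponents would change nothing.

Our main result, Theorem~\ref{thm.main}, is that an algorithm that is not given
the noise can guarantee \eqref{eq.goal} with polynomially many evaluations
\emph{if and only if $pr\le1$}. In particular, no such algorithm has noise-level
accuracy in both regimes, although each regime alone is easy. Three further
results establish and explain this.

\begin{itemize}
\item An interior-point algorithm achieves every pair with $pr\le1$ in
$O(\eps_1^{-2})$ evaluations, independently of the numbers of variables and
constraints (Theorem~\ref{thm.upper}). It solves one convex subproblem per
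evaluation. If $\eps_0$ is known, it achieves $(2,1)$.
\item Doing better takes exponentially many evaluations in the dimension, even
with randomization (Theorem~\ref{thm.lower}). This holds for nonconvex problems
with three constraints and for convex problems with many constraints. The hard
problems have nearly parallel constraint gradients.
\item With exponentially many evaluations, $(2,1)$ is achieved without knowledge
of the noise (Theorem~\ref{thm.exp}). Thus the evaluations contain the required
information, and the obstacle is the cost of extracting it.
\end{itemize}

The closest algorithmic results are \cite{CDW} and the method of Oztoprak and
Byrd \cite{OB}. Both use known bounds on the value errors. The first treats a
fixed barrier parameter. The feasibility threshold of the second contains a term
linear in the derivative errors and the square root of the value errors
\cite[Theorem~3.8]{OB}. Both also treat locally infeasible problems, which we do
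not. Carmon and Hinder \cite{CH} proved that unknown parameters have a price in
stochastic convex optimization; that price is statistical. We know of no earlier
lower bound for adaptation to bounded noise in constrained optimization.

Several ingredients are borrowed. The algorithm combines a regularized step for
composite functions \cite{CGT} with a barrier-smoothed penalty function, as in
penalty-interior-point methods \cite{Cur}. Its reset rule resembles residual
replacement in Krylov methods \cite{VY}. The lower bound is a reduction from a
theorem of Friedl, Ivanyos, Santha, and Verhoeven on Sperner's lemma
\cite{FISV}, in the tradition of \cite{HPV}. Reductions from fixed-point
problems are also used in min-max optimization \cite{BCCH,DSZ}. The idea of
folding a large planar grid into a small high-dimensional one is due to Chen,
Deng, and Teng \cite{CDT}. Our folding is an equal-height set of the kind that
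appears in the mountain climbing problem \cite{GPY}.

\subsection{Notation}

As in \cite{CDW}, a bar marks a noiseless quantity and $v^{(i)}$ is the $i$th
component of $v$. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or
spectral norm. The normal cone of a convex set $X$ at $x$ is $N_X(x)$. The
projection of $u\in\RR$ onto $[u_-,u_+]$ is $\operatorname{clip}(u;u_-,u_+)$.

\subsection{Outline}

Section~\ref{sec.problem} defines the problem class and the guarantees.
Section~\ref{sec.alg} presents the algorithm. Section~\ref{sec.analysis} proves
the upper bound, the lower bound, and the main theorem.
Section~\ref{sec.conclusion} concludes, and Appendix~\ref{app} treats
exponential budgets.

\section{Problem Description}\label{sec.problem}

For $\bar f:\RR^n\to\RR$ and $\bar c:\RR^n\to\RR^q$, consider
\begin{equation}\label{eq.problem}
 \min_{x\in X}\ \bar f(x)\quad\text{s.t.}\quad\bar c(x)\le0 .
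\end{equation}
The set $X$ is known exactly; in our lower bounds it is a box. Write $\bar g$
for the gradient of $\bar f$ and $\bar J$ for the Jacobian of $\bar c$. We fix
constants $L\ge3$ and $\sigma\in(0,\frac12]$ throughout.

\begin{assumption}\label{ass}
The set $X$ is nonempty, compact, and convex, with diameter at most $L$. The
functions $\bar f$ and $\bar c^{(i)}$ are continuously differentiable, and on
$X$ their gradients are $L$-Lipschitz and bounded in norm by $L$. For every
$x\in X$ there is $x'\in X$ with
\begin{equation}\label{eq.cq}
 \bar c(x)+\bar J(x)(x'-x)\le-\sigma e .
\end{equation}
\end{assumption}

Condition \eqref{eq.cq} is a uniform, extended form of the
Mangasarian--Fromovitz constraint qualification. For convex constraints it
follows from Slater's condition with margin $\sigma$.

An \emph{evaluation} at $x\in X$ returns $(f(x),c(x),g(x),J(x))$, where these
four functions need not be continuous. The evaluations have \emph{noise level}
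$(\eps_0,\eps_1)$ if, everywhere on $X$,
\[
 |f-\bar f|\le\eps_0,\quad\|c-\bar c\|\le\eps_0,\quad
 \|g-\bar g\|\le\eps_1,\quad\|J-\bar J\|\le\eps_1 .
\]
Any componentwise larger pair is then also a noise level. Accuracy is always
measured with the noiseless functions.

\begin{definition}
A point $x\in X$ is an \emph{$(\alpha,\beta)$-KKT point} of \eqref{eq.problem}
if there are $y\ge0$ and $\nu\in N_X(x)$ with
\[
 \bar c(x)\le\alpha e,\qquad\sum_{i=1}^qy^{(i)}|\bar c^{(i)}(x)|\le\alpha,\qquad
 \|\bar g(x)+\bar J(x)^Ty+\nu\|\le\beta .
\]
\end{definition}

An algorithm has to return only $x$, and not the multipliers. We record two
consequences of Assumption~\ref{ass}. First, every $x\in X$ is an
$(L^2,L)$-KKT point, with $y=0$ and $\nu=0$. Second, for any $y\ge0$ and
$\nu\in N_X(x)$, taking the inner product of $\bar g(x)+\bar J(x)^Ty+\nu$ with
$x'-x$ from \eqref{eq.cq} gives
\begin{equation}\label{eq.mult}
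 \sigma\|y\|_1\le L^2+L\|\bar g(x)+\bar J(x)^Ty+\nu\|-y^T\bar c(x).
\end{equation}

A \emph{noise-oblivious} algorithm is given $X$, $q$, $L$, $\sigma$, and a
budget $T$. It makes at most $T$ adaptively chosen evaluations and returns a
point of $X$. It may be randomized, and its other computations are
unrestricted.

\begin{definition}\label{def.att}
A pair $(p,r)$ is \emph{attainable} on a class of problems if there are a
noise-oblivious algorithm and a constant $C\ge1$ with the following property.
For every problem in the class, all evaluations with noise level
$(\eps_0,\eps_1)\in(0,1]^2$, and every $T\ge C((n+q)/\eps_1)^C$, the output is a
\[
 \big(C(\eps_0+\eps_1^p),\ C(\eps_1+\eps_0^r)\big)\text{-KKT point}
\]
with probability at least $5/6$.
\end{definition}

\section{Algorithm Description, Decreasing Barrier Parameter}\label{sec.alg}

Let $\rho:=20L^2/\sigma$ and $M:=(1+2\rho)L$. For a barrier parameter $\mu>0$
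and $v\in\RR^q$, define
\[
 \psi_\mu(v):=\min_{s>0}\Big\{\rho s^{(0)}-\mu\sum_{i=0}^q\log s^{(i)}\ :\
 v^{(i)}+s^{(i)}=s^{(0)},\ \ i=1,\dots,q\Big\}.
\]
Here $s^{(1)},\dots,s^{(q)}$ are slack variables and $s^{(0)}$ is an elastic
variable that keeps the subproblems feasible. The minimizer is unique, and
$\psi_\mu$ is convex and smooth.

The algorithm runs in stages. Stage $j$ has a stationarity tolerance
$\beta_j:=2^{-j}$, a value tolerance $\alpha_j$, and the barrier parameter
$\mu_j:=\alpha_j/(q+1)$. Along with the iterate $x$, it keeps an estimate $v$ of
the constraint values. The step $d$ is the unique solution of
\begin{equation}\label{eq.sub}
 \min_{d\in X-x}\ g(x)^Td+\psi_{\mu_j}(v+J(x)d)+\tfrac M2\|d\|^2 ,
\end{equation}
a convex barrier subproblem that requires no further evaluations. The estimate
$v$ is advanced by the linearization. It is replaced by the observed constraint
value, which resets the slacks, only when the two differ by more than
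$\alpha_j$. Objective values are never used.

\begin{algorithm}[ht]
\caption{: Interior-Point Algorithm for \eqref{eq.problem}}\label{alg}
\begin{algorithmic}[1]
\Require $x\in X$; a budget $T$; a nonincreasing sequence $\{\alpha_j\}$ with
$\alpha_j\ge\beta_j^2$
\State evaluate at $x$ and set $x_{\rm out}\gets x$
\For{$j=0,1,\dots$ (return $x_{\rm out}$ when evaluation $T+1$ would be needed)}
 \State set $v\gets c(x)$
 \Repeat
  \State compute $d$ by solving \eqref{eq.sub}
  \State set $(x,v)\gets(x+d,\ v+J(x)d)$ and evaluate at $x$\label{line.step}
  \State \textbf{if} $\|v-c(x)\|_\infty>\alpha_j$ \textbf{then} set
  $v\gets c(x)$\label{line.reset}
 \Until{$M\|d\|\le\beta_j$}
 \State set $x_{\rm out}\gets x$
\EndFor
\end{algorithmic}
\end{algorithm}

A stage whose tolerances are below the noise may never end. This is harmless,
since the output comes from the last completed stage.

\section{Analysis}\label{sec.analysis}

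\subsection{Discussion of Aims}

Suppose that the observed constraint values and Jacobians are inconsistent with
each other. Either may be at fault. If the values are correct, the solver must
be accurate in feasibility and complementarity. If the Jacobians are correct, it
must be accurate in stationarity. A noise-oblivious solver cannot tell which
case it is in. The schedule $\{\alpha_j\}$ decides in advance how much of each
kind of accuracy to give up, and Section~\ref{sec.upper} shows what this
achieves.

To give up less, the solver must find one point that is accurate under both
explanations. Such a point approximately solves a system that combines the
values of one problem with the derivatives of another. In
Sections~\ref{sec.system} and~\ref{sec.two} we show that this system can encode
Sperner's lemma on an exponentially large grid.

\subsection{Analysis of Algorithm~\ref{alg}}\label{sec.upper}

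In this subsection the evaluations have noise level
$(\eps_0,\eps_1)\in(0,1]^2$. We say that stage $j$ is \emph{above the noise} if
\[
 \alpha_j\ge4\eps_0\quad\text{and}\quad\beta_j\ge4(1+2\rho)\eps_1 .
\]
All earlier stages are then above the noise as well. Under
Assumption~\ref{ass}, for $x,x+d\in X$,
\begin{equation}\label{eq.taylor}
 \max\big\{|\bar f(x+d)-\bar f(x)-g(x)^Td|,\
 \|\bar c(x+d)-\bar c(x)-J(x)d\|_\infty\big\}
 \le\eps_1\|d\|+\tfrac L2\|d\|^2 .
\end{equation}

\begin{lemma}\label{lem.psi}
Let $y=\nabla\psi_\mu(v)$. Then $y>0$, $\|y\|_1<\rho$, and $-y^Tv\le q\mu$. In
particular, $\psi_\mu$ is $\rho$-Lipschitz for $\|\cdot\|_\infty$. If
$\|y\|_1\le\rho/2$, then also $v\le\mu e$ and
$\sum_iy^{(i)}|v^{(i)}|\le(q+1)\mu$.
\end{lemma}
\begin{proof}
At the minimizer $s$ one has $y^{(i)}=\mu/s^{(i)}$ and
$\|y\|_1+\mu/s^{(0)}=\rho$. Moreover $y^{(i)}v^{(i)}=y^{(i)}s^{(0)}-\mu$. This
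gives the first claims. If $\|y\|_1\le\rho/2$, then
$v^{(i)}<s^{(0)}\le2\mu/\rho\le\mu$ and
$\sum_iy^{(i)}|v^{(i)}|\le\|y\|_1s^{(0)}+q\mu\le(q+1)\mu$.
\end{proof}

The next lemma uses a merit function that includes the error in $v$. A reset
may increase the barrier term, but it removes enough error to pay for the
increase.

\begin{lemma}\label{lem.stage}
Suppose that Assumption~\ref{ass} holds. If stage $j$ is above the noise, then
it ends within $61\rho^2L^3\beta_j^{-2}$ iterations.
\end{lemma}
\begin{proof}
Write $\psi=\psi_{\mu_j}$ and
$\Phi(x,v):=\bar f(x)+\psi(v)+2\rho\|v-\bar c(x)\|_\infty$. The objective of
\eqref{eq.sub} is $M$-strongly convex and $d=0$ is feasible, so
\[
 g(x)^Td+\psi(v+J(x)d)-\psi(v)\le-M\|d\|^2 .
\]
In an iteration that does not end the stage,
$M\|d\|>\beta_j\ge4(1+2\rho)\eps_1$. By \eqref{eq.taylor},
line~\ref{line.step} then changes $\Phi$ by at most
\[
 -M\|d\|^2+(1+2\rho)\big(\eps_1\|d\|+\tfrac L2\|d\|^2\big)
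 \le-\tfrac M4\|d\|^2\le-\frac{\beta_j^2}{4M}.
\]
Suppose that line~\ref{line.reset} resets $v$, and let
$\tau:=\|v-c(x)\|_\infty>4\eps_0$ just before it does. Then $\psi(v)$ increases
by at most $\rho\tau$, while $\|v-\bar c(x)\|_\infty$ falls from at least
$\tau-\eps_0$ to at most $\eps_0$. Hence $\Phi$ changes by at most
$\rho(4\eps_0-\tau)<0$.

By Lemma~\ref{lem.psi}, $\Phi(x,v)\ge\bar f(x)+\psi(\bar c(x))$. The right-hand
side varies by at most $(1+\rho)L^2$ over $X$, and at the start of the stage
$\Phi$ exceeds it by at most $3\rho\eps_0$. The total decrease of $\Phi$ is
therefore at most $5\rho L^2$. Since $M\le3\rho L$, at most
$60\rho^2L^3\beta_j^{-2}$ iterations fail to end the stage.
\end{proof}

We next show that completing further stages never spoils the output, even if
those stages are below the noise.

\begin{lemma}\label{lem.out}
Suppose that Assumption~\ref{ass} holds, stage $j_*$ is above the noise, and
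$(\alpha,\beta):=(\alpha_{j_*},\beta_{j_*})$ has $\alpha\le\sigma/4$. If a stage
$j\ge j_*$ ends, then it ends at a $((1+\rho)\alpha,3\beta)$-KKT point.
\end{lemma}
\begin{proof}
Let the last iteration of stage $j$ start from $(x,v)$ and compute $d$. Then
$\|v-c(x)\|_\infty\le\alpha$ and $\|d\|\le\beta/M$. Put $x^+=x+d$,
$v^+=v+J(x)d$, and $y=\nabla\psi_{\mu_j}(v^+)$. By optimality in
\eqref{eq.sub}, there is $\nu\in N_X(x^+)$ with $g(x)+J(x)^Ty+Md+\nu=0$. Since
$\|y\|_1<\rho$,
\[
 \|\bar g(x^+)+\bar J(x^+)^Ty+\nu\|
 \le M\|d\|+(1+\rho)(\eps_1+L\|d\|)\le3\beta .
\]
By \eqref{eq.taylor} and $\beta^2\le\alpha$,
\[
 \|v^+-\bar c(x^+)\|_\infty\le\alpha+\eps_0+\tfrac34\beta^2\le2\alpha .
\]
With Lemma~\ref{lem.psi} this gives
$-y^T\bar c(x^+)\le\alpha+2\alpha\|y\|_1\le1+\frac\sigma2\|y\|_1$. Thus
\eqref{eq.mult} yields $\frac\sigma2\|y\|_1\le L^2+3L+1\le5L^2$, that is,
$\|y\|_1\le\rho/2$. The last part of Lemma~\ref{lem.psi} now shows that
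$\bar c(x^+)\le3\alpha e$ and
$\sum_iy^{(i)}|\bar c^{(i)}(x^+)|\le\alpha+\rho\alpha$.
\end{proof}

\begin{theorem}\label{thm.upper}
There is $C$, depending only on $(L,\sigma)$, with the following property.
Suppose that Assumption~\ref{ass} holds, the evaluations have noise level
$(\eps_0,\eps_1)\in(0,1]^2$, and $T\ge C\eps_1^{-2}$.
\begin{enumerate}
\item[(a)] For $p\in[1,2]$, Algorithm~\ref{alg} with $\alpha_j=\beta_j^p$ is
noise-oblivious and returns a
$\big(C(\eps_0+\eps_1^p),\,C(\eps_1+\eps_0^{1/p})\big)$-KKT point.
\item[(b)] If $\eps_0$ is known, Algorithm~\ref{alg} with
$\alpha_j=4\eps_0+\beta_j^2$ returns a
$\big(C(\eps_0+\eps_1^2),\,C(\eps_1+\eps_0)\big)$-KKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\eta:=\max\{4(1+2\rho)\eps_1,(4\eps_0)^{1/p}\}$. If $\eta>\sigma/8$,
the claim holds for large $C$ because every point of $X$ is an $(L^2,L)$-KKT
point. Otherwise choose $j_*$ with $\eta\le\beta_{j_*}<2\eta$. This stage is
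above the noise, and $\alpha_{j_*}\le\sigma/4$. By Lemma~\ref{lem.stage},
stages $0,\dots,j_*$ end within $100\rho^2L^3\eta^{-2}$ evaluations. From then
on, by Lemma~\ref{lem.out}, $x_{\rm out}$ is a
$((1+\rho)(2\eta)^p,6\eta)$-KKT point. This implies the claim.

(b) Let $\eta:=4(1+2\rho)\eps_1$. If $\eta>\sigma/8$ or $\eps_0>\sigma/32$, the
claim is again immediate. Otherwise the same argument applies, with
$\alpha_{j_*}\le4\eps_0+4\eta^2\le\sigma/4$.
\end{proof}

\subsection{A Hard System of Equations}\label{sec.system}

In this subsection and the next, $N$ is a positive integer, and the constants in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $V_m:=\{(k,l)\in\ZZ^2:k,l\ge0,\ k+l\le m\}$. A \emph{Sperner labeling} is a
map $\ell:V_m\to\{0,1,2\}$ with $\ell(0,k)\ne1$, $\ell(k,0)\ne0$, and
$\ell(k,m-k)\ne2$ for $0\le k\le m$. A \emph{full triangle} is a set
$\{w,\,w+(\varsigma,0),\,w+(0,\varsigma)\}\subseteq V_m$, with
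$\varsigma\in\{-1,1\}$, on which $\ell$ takes all three values. We use the
following known result.

\begin{lemma}[{\cite[Theorem~8 of the arXiv version]{FISV}}]\label{lem.sperner}
A randomized algorithm that finds a full triangle with probability at least
$2/3$ for every Sperner labeling of $V_m$ must make $\Omega(\sqrt m)$ queries to
the labeling in the worst case.
\end{lemma}

We first build an exponentially long path from $N$ scalar functions. For
$i=1,\dots,N$, let
\[
 S_i(u):=u-2\operatorname{clip}(u;-i,i).
\]
Thus $S_i(u)$ equals $u+2i$ for $u\le-i$, equals $-u$ for $|u|\le i$, and equals
$u-2i$ for $u\ge i$. Let
\[
 \Gamma_N:=\{u\in\ZZ^N:S_1(u^{(1)})=\dots=S_N(u^{(N)})\},
\]
and call the common value the \emph{height} $h(u)$.

\begin{lemma}\label{lem.path}
Let $m:=3^{N+1}-1$. The set $\Gamma_N$ can be enumerated without repetition as
$\{\gamma_k\}_{k\in\ZZ}$ so that
\begin{enumerate}
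\item[(a)] $\|\gamma_k-\gamma_l\|_\infty=1$ if and only if $|k-l|=1$; and
\item[(b)] $h(\gamma_k)=k-N-1$ for $k\le0$, $|h(\gamma_k)|\le N$ for $0<k<m$,
and $h(\gamma_k)=k-m+N+1$ for $k\ge m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $N=1$ take $\gamma_k=k-4$. Now let $\{\gamma_k\}$ be such an enumeration of
$\Gamma_{N-1}$, with $m'=3^N-1$ in place of $m$, and write $h_k=h(\gamma_k)$. By
(b), $h_k\le N$ exactly when $k\le m'$, with equality only at $k=m'$. Similarly,
$h_k\ge-N$ exactly when $k\ge0$, with equality only at $k=0$. Solving
$S_N(u)=h_k$ on the three affine pieces of $S_N$ shows that $\Gamma_N$ is the
union of the families
\[
 \{(\gamma_k,h_k-2N)\}_{k\le m'},\qquad
 \{(\gamma_k,-h_k)\}_{0\le k\le m'},\qquad
 \{(\gamma_k,h_k+2N)\}_{k\ge0}.
\]
They consist of the points of $\Gamma_N$ whose last coordinate lies in
$(-\infty,-N]$, $[-N,N]$, and $[N,\infty)$, respectively. The first two share
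only the point with $k=m'$, and the last two share only the point with $k=0$.
List the first family by increasing $k$, the second by decreasing $k$, and the
third by increasing $k$, counting shared points once.

Since $S_1$ is $1$-Lipschitz, $|h_{k+1}-h_k|\le1$, so consecutive points of the
list are at distance one. Conversely, the last coordinates of two points at
distance one lie in a common interval among the three above. The points then
belong to a common family, and they are consecutive by induction. This proves
(a). Heights below $-N$ occur only in the first family, for $k\le-1$. Heights
above $N$ occur only in the third, for $k\ge m'+1$. There are $3m'+2=m$ steps
between these two tails, which gives (b) after shifting the index.
\end{proof}

Fix $m=3^{N+1}-1$ and a Sperner labeling $\ell$ of $V_m$. Extend it to $\ZZ^2$
by $\ell(k,l):=\ell(k',l')$, where $k'=\operatorname{clip}(k;0,m)$ and
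$l'=\operatorname{clip}(l;0,m-k')$. Then
\begin{equation}\label{eq.boundary}
\begin{gathered}
 \ell(k,l)\ne1\ \text{ if }k\le0,\qquad\ell(k,l)\ne0\ \text{ if }l\le0,\\
 \ell(k,l)\ne2\ \text{ if }\max\{k,\,l,\,k+l\}\ge m .
\end{gathered}
\end{equation}

Fix a smooth $\omega:\RR\to[0,1]$ that equals one on $[-\frac34,\frac34]$ and
has compact support in $(-1,1)$. For $u\in\RR^N$ let
$\theta_k(u):=\prod_{i=1}^N\omega(u^{(i)}-\gamma_k^{(i)})$. Let $w_0=(0,-1)$,
$w_1=(-1,0)$, and $w_2=(1,1)$. For $\xi=(\xi_1,\xi_2)\in\RR^N\times\RR^N$,
define
\begin{equation}\label{eq.H}
 H(\xi):=30N\sum_{(k,l)\in\ZZ^2}\theta_k(\xi_1)\,\theta_l(\xi_2)\,
 w_{\ell(k,l)}\ \in\RR^2 .
\end{equation}
By Lemma~\ref{lem.path}(a), the indices $k$ with $\|u-\gamma_k\|_\infty<1$ are
contained in a pair of consecutive integers. Hence, near any $\xi$, only the
four corners of one unit square of $\ZZ^2$ contribute to \eqref{eq.H}, and this
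square does not depend on $\ell$. It follows that $H(\xi)$ can be computed with
four queries to $\ell$, that $\|H\|_\infty\le120N$, and that all first and
second partial derivatives of $H$ are $O(N)$.

Let $\tilde S_i$ be the convolution of $S_i$ with a fixed smooth probability
density supported in $[-\frac18,\frac18]$. Then $|\tilde S_i-S_i|\le\frac18$,
$|\tilde S_i'|\le1$, and $\tilde S_i''=O(1)$. Let $\tilde S(\xi)\in\RR^{2N}$
apply $\tilde S_i$ to the $i$th coordinate of each of $\xi_1$ and $\xi_2$. For
$t\in\RR^2$ let $Et:=(t^{(1)}e,\,t^{(2)}e)\in\RR^{2N}$. Our hard system is
$F(\xi)=0$, where
\begin{equation}\label{eq.F}
 F(\xi):=\tilde S(\xi)-EH(\xi),\qquad\text{so that}\qquad
 \|F(\xi)-\xi\|_\infty\le123N .
\end{equation}

\begin{lemma}\label{lem.decode}
From any $\xi$ with $\|F(\xi)\|_\infty\le\frac18$, a full triangle can be found
with four queries to $\ell$.
\end{lemma}
\begin{proof}
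Let $\hat h$ be an integer nearest to $H^{(1)}(\xi)$. Then
$|S_i(\xi_1^{(i)})-\hat h|\le\frac34$ for all $i$. Each $S_i$ maps every unit
interval with integer endpoints isometrically onto another such interval. Hence
there is an integer within $\frac34$ of $\xi_1^{(i)}$ at which $S_i$ equals
$\hat h$. These integers form a point $\gamma_k$ of height $\hat h$ with
$\theta_k(\xi_1)=1$.

If $\hat h\ge N+2$, then $k\ge m+1$ by Lemma~\ref{lem.path}(b). Every term
contributing to \eqref{eq.H} then has first index at least $m$, so
$H^{(1)}(\xi)\le0$ by \eqref{eq.boundary}, a contradiction. If
$\hat h\le-N-2$, every such index is at most $0$, so $H^{(1)}(\xi)\ge0$, again a
contradiction. Thus $|H^{(1)}(\xi)|\le N+\frac32\le3N$. The same argument
applies to $\xi_2$ and $H^{(2)}$.

The weights $\theta_k(\xi_1)\theta_l(\xi_2)$ therefore sum to at least one.
Normalize them to sum to one, and let $\lambda_j$ be the total normalized weight
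of label $j$. From $\|H(\xi)\|_\infty\le3N$ we get
$|\lambda_2-\lambda_1|\le\frac1{10}$ and $|\lambda_2-\lambda_0|\le\frac1{10}$,
so
\begin{equation}\label{eq.weights}
 \tfrac7{30}\le\lambda_j\le\tfrac{13}{30}\qquad(j=0,1,2).
\end{equation}
In particular, all three labels occur on the contributing square. By
\eqref{eq.boundary}, its lower left corner $(k,l)$ has $k,l\ge0$ and
$k+l\le m-1$. If $k+l=m-1$, then $\ell(k+1,l+1)=\ell(k+1,l)$, so the lower left
triangle of the square is full.

Otherwise the square lies in $V_m$. Suppose that neither of its two triangles is
full. Then $(k+1,l)$ and $(k,l+1)$ share one label, while $(k,l)$ and
$(k+1,l+1)$ carry the other two. By \eqref{eq.weights}, the product of the
normalized weights is at most $(13/60)^2$ on the first diagonal and at least
$(14/60)^2$ on the second. But the two products are equal, because the weights
have product form. So one of the two triangles is full.
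\end{proof}

\subsection{Evaluations with Two Explanations}\label{sec.two}

We now split the equation $F(\xi)=0$ into a gradient condition
$\nabla_\xi(U+Q)=0$ and a value condition $t=G(\xi)$. We do this in two ways.
Let $\Xi:=[-200N,200N]^{2N}$ and $\delta:=N^{-20}$, and let $W$ be a separable
function with $\nabla W=\tilde S$. Define $q$, a box $\TT\subset\RR^{q-1}$, and
functions $U$, $Q$, $G$ as follows.
\[
\begin{array}{c|c|c|c|c|c}
 \text{Family}&q&\TT&U(\xi,t)&Q(\xi)&G(\xi)\\ \hline
 \text{I}&3&[-120N,120N]^2&W(\xi)-\xi^TEt&0&H(\xi)\\
 \text{II}&2N+1&2\Xi&\frac12\|\xi-t\|^2&\frac12\|\xi\|^2&2\xi-\delta F(\xi)
\end{array}
\]
Write $R:=\nabla_\xi(U+Q)$ and $\Delta:=t-G(\xi)$. Then
\begin{equation}\label{eq.split}
 F(\xi)=R+E\Delta\ \text{ in Family I},\qquad
 \delta F(\xi)=R+\Delta\ \text{ in Family II}.
\end{equation}
In both families, for all $(\xi,t)\in\Xi\times\TT$,
\begin{equation}\label{eq.inward}
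 G(\xi)\in\TT\qquad\text{and}\qquad\nu^TR\ge0\ \text{ for all }\nu\in N_\Xi(\xi).
\end{equation}
The first statement follows from $\|H\|_\infty\le120N$ in Family I. In Family II
it follows from \eqref{eq.F}, since $G=(2-\delta)\xi+\delta(\xi-F)$. The second
holds because $R$ equals $\tilde S(\xi)-Et$ or $2\xi-t$, and so $\pm R^{(i)}\ge0$
whenever $\xi^{(i)}=\pm200N$.

Let $D\in\RR^{q\times(q-1)}$ be the identity matrix with the row $-e^T$
appended. The set $\{u:Du\le e\}$ is a simplex. Its vertices are $e$ and the
points obtained from $e$ by replacing one entry with $1-q$, and all have norm at
most $q\le3N$. By homogeneity,
\begin{equation}\label{eq.D}
 \|u\|\le3N\max_j(Du)^{(j)}\qquad\text{for all }u\in\RR^{q-1}.
\end{equation}

We shall use the following size bounds on $\Xi\times\TT$, which follow from the
bounds on $H$ and $\tilde S$. The vectors $\xi$ and $t$ have norm $O(N^{3/2})$,
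$Q=O(N^3)$, and $\|D\|=O(N^{1/2})$. Each of the following has norm $O(N^2)$: the
gradients and Hessians of $U$ and $Q$, the vectors $Dt$ and $DG$, the Jacobian
of $DG$, and the Hessians of the components of $DG$. In Family II, these last
Hessians have norm $O(\delta N^3)$.

Let $a$ and $b$ satisfy
\begin{equation}\label{eq.range}
 0<b\le N^{-4}\qquad\text{and}\qquad b^2\le a\le b,
\end{equation}
and put
\[
 A:=aN^{-23},\quad B:=aN^{-7},\quad
 \kappa_1:=\tfrac abN^{-2},\quad\kappa_2:=\tfrac abN^{-10}.
\]
The decision variable is $x=(\kappa_1\xi,\kappa_2t,z)$, in the box
$X:=\kappa_1\Xi\times\kappa_2\TT\times[-1,1]$. Define two problems $\PP_0$ and
$\PP_1$ with the common objective $\bar f(x):=z+AU(\xi,t)$ and the respective
constraint functions
\[
 \bar c_0(x):=(AQ(\xi)-z)e+BD(t-G(\xi)),\qquad
 \bar c_1(x):=(AQ(\xi)-z)e+BDt .
\]
The \emph{mixed evaluations} return the function values of $\PP_0$ and the
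derivatives of $\PP_1$. Each can be computed with four queries to $\ell$, and
$X$ does not depend on $\ell$.

\begin{lemma}\label{lem.valid}
Suppose that $N$ is sufficiently large and \eqref{eq.range} holds. Then $\PP_0$
and $\PP_1$ satisfy Assumption~\ref{ass}, and in Family II they are convex. The
mixed evaluations have noise level $(0,b)$ for $\PP_0$ and noise level $(a,0)$
for $\PP_1$.
\end{lemma}
\begin{proof}
Since $\kappa_2\le\kappa_1\le N^{-2}$, the diameter of $X$ is $2+O(N^{-1/2})$.
Consider $\bar f-z$ and the components of $\bar c_0+ze$ and $\bar c_1+ze$, as
functions of $x$. Their gradients have norm
\[
 O\big(AN^2/\kappa_2+BN^2/\kappa_1+BN^{1/2}/\kappa_2\big)
 =O(bN^{7/2})=O(N^{-1/2}),
\]
and their Hessians have norm
\[
 O\big(AN^2/\kappa_2^2+BN^2/\kappa_1^2\big)=O\big(b^2/(aN)\big)=O(N^{-1}).
\]
Every constraint has the form $-z+O(N^{-5})$, where the second term does not
depend on $z$. So \eqref{eq.cq} holds if $x'$ is obtained from $x$ by setting
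$z=1$. This verifies Assumption~\ref{ass}.

In Family II, $\bar f$ and the components of $\bar c_1$ are convex. Each
component of $\bar c_0$ is an affine function of $(t,z)$ plus a function of
$\xi$ whose Hessian differs from $AI$ by $O(B\delta N^3)=O(A/N)$. Hence it is
convex too.

Finally, $\bar c_1-\bar c_0=BDG$ has norm $O(BN^2)=O(aN^{-5})$, and its Jacobian
with respect to $x$ has norm $O(BN^2/\kappa_1)=O(bN^{-3})$.
\end{proof}

The next lemma shows that accuracy for $\PP_0$ enforces the value condition,
while accuracy for $\PP_1$ enforces the gradient condition. The multipliers for
the two problems may be different.

\begin{lemma}\label{lem.both}
Suppose that $N$ is sufficiently large and \eqref{eq.range} holds. If $x$ is
both an $(aN^{-42},Nb)$-KKT point of $\PP_0$ and a $(1,bN^{-42})$-KKT point of
$\PP_1$, then $\|F(\xi)\|_\infty\le\frac18$.
\end{lemma}
\begin{proof}
Let $y_0$ and $y_1$ be the respective multipliers, and put $\alpha:=aN^{-42}$
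and $\zeta:=\max_j(D\Delta)^{(j)}\ge0$. Since $X$ is a box, each stationarity
condition can be read block by block.

\emph{The $z$ block.} The largest component of $\bar c_0(x)$ is
$c_{\max}:=AQ(\xi)-z+B\zeta\le\alpha$. Hence $z\ge-\alpha>-1$. If $z=1$, then
stationarity for $\PP_0$ gives $\|y_0\|_1\ge1-Nb\ge\frac12$, while
$\bar c_0(x)\le-\frac12e$. This contradicts complementarity. Thus $|z|<1$, and
stationarity gives
\[
 \tfrac12\le\|y_0\|_1\le\tfrac32\qquad\text{and}\qquad
 \big|\,\|y_1\|_1-1\big|\le bN^{-42}.
\]

\emph{The $t$ block for $\PP_0$.} There is $\nu\in N_\TT(t)$ with
$\|A\nabla_tU+BD^Ty_0+\nu\|\le\kappa_2Nb$. Since $G(\xi)\in\TT$, one has
$\nu^T\Delta\ge0$. Therefore
\[
 By_0^TD\Delta\le\big(\kappa_2Nb+A\|\nabla_tU\|\big)\|\Delta\|
 =O(BN^{-2})\|\Delta\| .
\]
On the other hand, feasibility and complementarity give
\[
 B\big(\|y_0\|_1\zeta-y_0^TD\Delta\big)
 =\|y_0\|_1c_{\max}-y_0^T\bar c_0(x)\le3\alpha .
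\]
Adding these inequalities and using \eqref{eq.D}, we find
\[
 \frac B{6N}\|\Delta\|\le3\alpha+O(BN^{-2})\|\Delta\| .
\]
For large $N$ this yields $\|\Delta\|=O(N\alpha/B)=O(N^{-34})$.

\emph{The $\xi$ block for $\PP_1$.} There is $\nu\in N_\Xi(\xi)$ with
\[
 \big\|\nabla_\xi U+\|y_1\|_1\nabla Q+\nu\big\|\le\kappa_1bN^{-42}/A=N^{-21}.
\]
Replacing $\|y_1\|_1$ by $1$ changes the left-hand side by $O(N^{-40})$. By
\eqref{eq.inward}, it follows that $\|R\|\le\|R+\nu\|=O(N^{-21})$.

By \eqref{eq.split}, $\|F(\xi)\|_\infty=O(N^{-1})$ in both families.
\end{proof}

\begin{theorem}\label{thm.lower}
There is an absolute constant $N_0$ such that the following holds for all
$N\ge N_0$ and all $(a,b)$ satisfying \eqref{eq.range}. Among the problems that
satisfy Assumption~\ref{ass}, consider either
\begin{enumerate}
\item[(I)] those with $n=2N+3$ and $q=3$, or
\item[(II)] the convex ones with $n=4N+1$ and $q=2N+1$.
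\end{enumerate}
Suppose that, on this class, a noise-oblivious algorithm with budget $T$ returns
\begin{itemize}
\item an $(aN^{-42},Nb)$-KKT point whenever the noise level is $(0,b)$, and
\item a $(1,bN^{-42})$-KKT point whenever the noise level is $(a,0)$,
\end{itemize}
in each case with probability at least $5/6$. Then $T=\Omega(3^{N/2})$.
\end{theorem}
\begin{proof}
Given a Sperner labeling of $V_m$ with $m=3^{N+1}-1$, run the algorithm on the
mixed evaluations of the corresponding family. By Lemma~\ref{lem.valid}, this
one run is both a run on $\PP_0$ with noise level $(0,b)$ and a run on $\PP_1$
with noise level $(a,0)$. With probability at least $2/3$, its output meets both
guarantees. Lemmas~\ref{lem.both} and~\ref{lem.decode} then give a full
triangle. At most $4T+4$ queries to the labeling have been made, so
Lemma~\ref{lem.sperner} gives the result.
\end{proof}

\subsection{The Attainable Exponents}

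We can now prove the main theorem.

\begin{theorem}\label{thm.main}
Let $(p,r)\in[1,2]\times[\frac12,1]$. On the class of problems satisfying
Assumption~\ref{ass}, the pair $(p,r)$ is attainable if and only if $pr\le1$.
The same holds on the subclass with $q=3$, and on the subclass of convex
problems with $q$ unrestricted.
\end{theorem}
\begin{proof}
If $pr\le1$, then $\eps_0^{1/p}\le\eps_0^r$, so Theorem~\ref{thm.upper}(a)
applies.

Suppose that $pr>1$, so that $p>1$, and that $(p,r)$ is attainable on one of
these classes with constant $C$. For small $b>0$, put
\[
 N:=\lceil8C\log(1/b)\rceil,\qquad a:=2Cb^pN^{42},\qquad
 T:=\big\lceil C((6N+2)/a)^C\big\rceil .
\]
For all sufficiently small $b$ one has $N\ge\max\{N_0,2C\}$, condition
\eqref{eq.range} holds, and $T\le b^{-3C}$. Both classes in
Theorem~\ref{thm.lower} have $n+q\le6N+2$. Hence $T$ is an admissible budget in
Definition~\ref{def.att} whenever $\eps_1\ge a$.

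Evaluations with noise level $(0,b)$ also have noise level $(b^2,b)$. Since
$p\le2$ and $2r\ge1$, the algorithm's guarantee for them is a
$(2Cb^p,2Cb)$-KKT point. This is an $(aN^{-42},Nb)$-KKT point.

Evaluations with noise level $(a,0)$ also have noise level $(a,a)$. The
guarantee for them is a $(2Ca,2Ca^r)$-KKT point. Since $pr>1$, this is a
$(1,bN^{-42})$-KKT point for small $b$.

Theorem~\ref{thm.lower} now gives $T=\Omega(3^{N/2})=\Omega(b^{-4C})$. This
contradicts $T\le b^{-3C}$ as $b\to0$.
\end{proof}

We add four observations about the theorem and its proof.

\begin{itemize}
\item The converse uses only noise levels of the forms $(b^2,b)$ and $(a,a)$.
Algorithm~\ref{alg} has noise-level accuracy on the first kind when $p=2$ and on
the second kind when $p=1$. No algorithm with a polynomial budget has it on
both, even if it is promised that one of the two applies. This includes every
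algorithm that first estimates the noise from evaluations.

\item The boundary is sharp up to logarithms. For $p\in(1,2]$, the same
contradiction arises if $\eps_0^r$ is replaced by
$\eps_0^{1/p}/\log^{85}(2/\eps_0)$, because $a^{1/p}=O(bN^{42})$ and $\log(2/a)$
is comparable to $N$. For $pr>1$ one may instead take
$N=\lfloor b^{-\lambda}\rfloor$ with $0<\lambda<(pr-1)/84$. This shows that the
required budget is exponential in a power of the inverse noise level.

\item Both restrictions in Definition~\ref{def.att} are needed. The pair $(2,1)$
is achieved if $\eps_0$ is known (Theorem~\ref{thm.upper}(b)) or if the budget
may be exponential (Theorem~\ref{thm.exp}). The price also depends on asking for
two separate tolerances. If only the larger residual matters, the schedule $p=1$
already gives $O(\eps_0+\eps_1)$.

\item The hard Jacobians are ill conditioned, but their rank is not obscured by
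the noise. The observed Jacobian contains the columns $[\,bN^3D\ \ {-e}\,]$, and
the eigenvalues of $DD^T+ee^T$ are $1$ and $q$. Its smallest singular value is
therefore at least $bN^3$, which exceeds the Jacobian error $b$. So the
singular-value assumption made in \cite{CDW} does not exclude these problems.
\end{itemize}

\section{Conclusion and Future Work}\label{sec.conclusion}

Noise-tolerant methods for constrained optimization usually assume a known bound
on the errors in function values. For problems satisfying a uniform
Mangasarian--Fromovitz condition, we have shown that some such knowledge is
necessary to reach noise-level accuracy with polynomially many evaluations.
Without it, the attainable exponents in $[1,2]\times[\frac12,1]$ are exactly
those with $pr\le1$. The boundary is attained by making the barrier parameter
and the reset threshold proportional to the $p$th power of the stationarity
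tolerance.

The lower bound is a worst-case asymptotic statement, and we have not optimized
the powers of $N$ in it. It does not cover problems with fewer than three
constraints, convex problems with a fixed number of constraints, or problems
whose active constraint gradients are uniformly linearly independent. It would
be useful to know the attainable exponents in these cases. It also remains to
remove the knowledge of $L$ and $\sigma$ from Algorithm~\ref{alg}, and to
replace its exact subproblem solves by single Newton steps.

\appendix
\section{Accuracy with an Exponential Budget}\label{app}

This appendix shows that the trade-off disappears when the budget may be
exponential in the dimension.

\begin{theorem}\label{thm.exp}
There are a deterministic noise-oblivious algorithm and a constant $C$,
depending only on $(L,\sigma)$, with the following property. If
Assumption~\ref{ass} holds, the evaluations have noise level
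$(\eps_0,\eps_1)\in(0,1]^2$, and $T\ge(1+2L/\eps_1^2)^n$, then the output is a
$\big(C(\eps_0+\eps_1^2),\,C(\eps_1+\eps_0)\big)$-KKT point.
\end{theorem}
\begin{proof}
Define $\tau>0$ by $(1+2L/\tau)^n=T$, so that $\tau\le\eps_1^2$. Choose a
maximal subset of $X$ with pairwise distances at least $\tau$. By comparing
volumes, it has at most $T$ points. Evaluate at all of them. The open balls of
radius $\tau$ about these points cover $X$. Use a continuous partition of unity
subordinate to this cover to average the observations into continuous functions
$\hat c$, $\hat g$, and $\hat J$ on $X$. Each component of $\hat c$ has error at
most $\hat\eps_0:=\eps_0+L\tau$. The vector $\hat g$ and each row of $\hat J$
have error at most $\hat\eps_1:=\eps_1+L\tau$.

Let $Y:=\{y\ge0:\|y\|_1\le\rho\}$. By Brouwer's theorem, the map that sends
$(x,y)\in X\times Y$ to the projection of
$(x-\hat g(x)-\hat J(x)^Ty,\ y+\hat c(x))$ onto $X\times Y$ has a fixed point
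$(x,y)$. The algorithm returns this $x$. At the fixed point,
$\nu:=-\hat g(x)-\hat J(x)^Ty$ lies in $N_X(x)$, and $y$ maximizes
$y^T\hat c(x)$ over $Y$. In particular $y^T\hat c(x)\ge0$. Hence
\[
 \|\bar g(x)+\bar J(x)^Ty+\nu\|\le(1+\rho)\hat\eps_1\qquad\text{and}\qquad
 -y^T\bar c(x)\le\hat\eps_0\|y\|_1 .
\]
We may assume that $\hat\eps_0\le\sigma/2$ and $(1+\rho)\hat\eps_1\le1$, since
otherwise every point of $X$ satisfies the claim for large $C$. Then
\eqref{eq.mult} gives $\|y\|_1\le4L^2/\sigma<\rho$. Since $y$ is a maximizer, it
follows that $\hat c(x)\le0$ and $y^{(i)}\hat c^{(i)}(x)=0$ for all $i$. Thus
$x$ is a $(\rho\hat\eps_0,(1+\rho)\hat\eps_1)$-KKT point, which proves the
claim.
\end{proof}

\end{document}
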